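\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\N}{{\mathbb{N}}}

\title{Scattering Energy Conservation by Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mallat and Waldspurger on expected
scattering: the transform is contractive, it preserves the mean-square norm,
and its coefficients are not summable when the input is unbounded. If the input
takes finitely many values, each layer is at most a fixed multiple of its own
mean, and hence tends to zero. Contraction extends this convergence to all
inputs of finite variance. The same observation gives a decay bound which does
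not depend on the network weights, and extends the theorem to inputs of
infinite variance.
\end{abstract}

\section{Introduction}

A scattering network outputs an average of each layer and passes the remaining
fluctuations to the next one, through a linear isometry and a modulus. Its
output carries all the energy of the input if and only if the energy of deep
layers goes to zero. Proving this convergence is the main difficulty, because
the dimension of the layers may grow without bound.

Mallat and Waldspurger \cite[Theorem 2.1]{MW} proved it for the expected
scattering of a random vector, with arbitrary isometries. Their proof truncates
the deep layers, dominates their tails uniformly in depth, and treats the
bounded part with a covering lemma. The model is studied further in
\cite{These} and applied to graphs in \cite{IGT}. We know of no published
simplification of this proof. For deterministic convolutional scattering,
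Getter \cite{Getter} recently proved energy conservation for general Parseval
filter banks, by estimating the correlations between a layer and its small
translates. Both arguments combine the positivity of the layers with a
comparison of their values at nearby points.

This paper shows that for expected scattering no such comparison is needed. We
quantize the input and compute the scattering of the quantized vector, with its
own means. The two ingredients have precedents. Positivity yields energy decay
for averages over finite blocks \cite[Theorem 4.1]{MW} and over finite graphs
\cite[Proposition 3.3]{ZL}. Extending energy conservation from a dense class by
contraction is a standard step, used for wavelet scattering in
\cite[Theorem 2.6]{Mallat}. Our contribution is to observe that finitely valued
random vectors form a dense class on which positivity alone suffices. Section
\ref{sec:scat} states the theorem and explains the argument. The complete proof
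is Appendix \ref{app:main}, which uses none of the cited results. Section
\ref{sec:tails} gives two complements, which that proof does not need.

\medskip
{\bf Notation:}
The modulus $|x|$, the integer part $\lfloor x \rfloor$ and inequalities between
vectors are understood coordinate by coordinate. The Euclidean norm is $\|x\|$,
and for a random vector we set $\|X\|_{L^2} = E(\|X\|^2)^{1/2}$.

\section{Expected Scattering}
\label{sec:scat}

The network is specified by dimensions $N_0 = N, N_1, N_2, \dots$ and by linear
maps $W_{m+1}$ from $\R^{N_m}$ to $\C^{N_{m+1}}$ with $W_{m+1}^* W_{m+1} = Id$.
We only use that they preserve the norm of real vectors. Since
$\big||a|-|b|\big| \leq |a-b|$ for complex numbers, each of these maps $W$
satisfies
\begin{equation}
\label{eq:mod}
\big\|\,|Wx|\,\big\| = \|x\|~,\qquad
\big\|\,|Wx| - |Wy|\,\big\| \leq \|x-y\|~,\qquad
|Wx| \geq 0~.
\end{equation}
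The layers of an integrable random vector $X$ in $\R^N$ are
\begin{equation}
\label{eq:layers}
X_0 = X~,\qquad X_{m+1} = |W_{m+1}(X_m - E(X_m))|~,
\end{equation}
and its expected scattering is the sequence $E(UX) = \{E(X_m)\}_{m \in \N}$.
The layers $Y_m$ of another vector $Y$, on the same probability space, are
computed with the same operators and with the means $E(Y_m)$.

The following is Theorem 2.1 of \cite{MW}. Finite variance is implicit in its
statement there, and is used in its proof. Proposition \ref{prop:heavy} removes
this assumption.

\begin{theorem}[Mallat and Waldspurger]
\label{th:main}
Let $X$ and $Y$ be square integrable random vectors in $\R^N$. Then
\begin{equation}
\label{eq:contr}
\|E(UX) - E(UY)\|^2 = \sum_{m=0}^\infty \|E(X_m) - E(Y_m)\|^2
\leq E(\|X-Y\|^2)
\end{equation}
and
\begin{equation}
\label{eq:norm}
\|E(UX)\|^2 = \sum_{m=0}^\infty \|E(X_m)\|^2 = E(\|X\|^2)~.
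\end{equation}
If no finite constant bounds $\|X\|$ almost surely, then
\begin{equation}
\label{eq:div}
\sum_{m=0}^\infty \|E(X_m)\| = \infty~.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. A telescoping sum gives
(\ref{eq:contr}) and shows that $\|E(X_m)\| \to 0$. The issue is to deduce that
$\|X_m\|_{L^2} \to 0$. If $Y$ takes finitely many values, each with probability
at least $p > 0$, then
\[
0 \leq p\, Y_m \leq E(Y_m) \qquad \mbox{for all } m \geq 1~,
\]
because a sum of nonnegative vectors is at least each of its terms. The layers
of $Y$ thus go to zero with their means. We can choose $Y$ arbitrarily close to
$X$ in $L^2$, and $X_m$ then stays at least as close to $Y_m$ at every depth.

The proof in \cite[Appendix A]{MW} also partitions the input space, but it keeps
the means $E(X_m)$ fixed and studies the maps which send a realization of $X$ to
the corresponding realization of $X_m$. It splits the energy of $X_m$ according
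to whether $\|X\| \leq M$. Outside this ball it establishes a pathwise bound on
$\|X_m\|^2$, uniform in $m$. Inside, it passes from second to first moments,
bounds the oscillation of the maps on each cell of a covering, and recombines
the cells with a reverse triangle inequality. All these estimates disappear when
the quantized vector is propagated with its own means. Its layers are exactly
constant on each cell, and the whole error, tail included, is controlled by the
inequality which already proves (\ref{eq:contr}). The telescoping sum and the
triangle inequality leading to (\ref{eq:div}) are kept from \cite{MW}.

\section{Energy Decay and Heavy Tails}
\label{sec:tails}

The learning criterion of \cite{MW} chooses the operators $W_m$ so as to slow
down the decay of energy. Quantization shows that there is a limit to this
slowing down, which depends only on the distribution of $X$. Appendix
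\ref{app:rate} proves the following bound.

\begin{proposition}
\label{prop:rate}
Let $X$ be square integrable. If $Y$ takes finitely many values, each with
probability at least $p \in (0,1)$, then for all $m \geq 1$
\begin{equation}
\label{eq:rate}
\|X_m\|_{L^2} \leq \|X-Y\|_{L^2} + (1-p)^{(m-1)/2}\, \|Y - E(Y)\|_{L^2}~.
\end{equation}
In particular, $\|X_m\|_{L^2} \to 0$ uniformly over all choices of the
operators and of the layer dimensions.
\end{proposition}

A depth of order $1/p$ may be necessary. Take $N_m = 1$ and $W_m = 1$, and let
$X$ be a Bernoulli variable of parameter $p < 1/2$. Each iteration multiplies
the gap between the two values by $1-2p$, so
$E(X_m^2) = p(1-p)(1-2p)^{2(m-1)}$ for $m \geq 1$.

The layers (\ref{eq:layers}) are defined as soon as $X$ is integrable. Appendix
\ref{app:heavy} covers this case with a quantization taking countably many
values.

\begin{proposition}
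\label{prop:heavy}
Theorem \ref{th:main} holds for all integrable $X$ and $Y$, with sums and
second moments taken in $[0,\infty]$.
\end{proposition}

An integrable vector therefore has a finite variance if and only if its
scattering coefficients are square summable.

\section{Conclusion}

Energy conservation for expected scattering follows from its contraction
property and from the case of finitely valued inputs, where it reduces to
bounding one term of a nonnegative sum. The argument uses only the three
properties (\ref{eq:mod}), and the dimensions of the hidden layers play no role.

\appendix

\section{Proof of Theorem \protect\ref{th:main}}
\label{app:main}

{\bf Contraction.}
Let $D_m = X_m - Y_m$. By (\ref{eq:mod}) we have
$\|D_{m+1}\| \leq \|D_m - E(D_m)\|$, with equality if $Y = 0$. Squaring and
taking expectations gives $E(\|D_{m+1}\|^2) \leq E(\|D_m\|^2) - \|E(D_m)\|^2$,
and hence
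\begin{equation}
\label{eq:tele}
\|X_m - Y_m\|_{L^2}^2 + \sum_{n<m} \|E(X_n) - E(Y_n)\|^2
\leq \|X-Y\|_{L^2}^2~,
\end{equation}
again with equality if $Y=0$. This proves (\ref{eq:contr}). The equality case
shows that $\|E(X_m)\| \to 0$ for every square integrable $X$, and that
(\ref{eq:norm}) is equivalent to $\|X_m\|_{L^2} \to 0$.

\medskip\noindent
{\bf Norm preservation.}
Let $Y$ take finitely many values, and let $p$ be the smallest of the nonzero
probabilities $P(Y=y)$. For $m \geq 1$, the recursion (\ref{eq:layers}) gives
$Y_m = f_m(Y)$ for a deterministic function $f_m \geq 0$. Almost surely,
\begin{equation}
\label{eq:key}
E(Y_m) = \sum_y P(Y=y)\, f_m(y) \geq p\, Y_m \geq 0~,
\end{equation}
so $\|Y_m\|_{L^2} \leq \|E(Y_m)\|/p \to 0$. By (\ref{eq:tele}) and the triangle
inequality,
\[
\limsup_{m \to \infty} \|X_m\|_{L^2} \leq \|X-Y\|_{L^2}~.
\]
The right-hand side can be made arbitrarily small, because finitely valued
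vectors are dense in $L^2$. For instance,
$Y = k^{-1} \lfloor kX \rfloor\, 1_{\|X\| \leq k}$ satisfies
$\|X-Y\|_{L^2}^2 \leq N k^{-2} + E(\|X\|^2\, 1_{\|X\|>k})$, which tends to $0$
as $k \to \infty$. This proves (\ref{eq:norm}).

\medskip\noindent
{\bf Divergence.}
Suppose that $C = \sum_m \|E(X_m)\|$ is finite. Iterating
$\|X_{m+1}\| = \|X_m - E(X_m)\| \geq \|X_m\| - \|E(X_m)\|$ gives
$\|X_m\| \geq \max(\|X\| - C, 0)$ for all $m$. Since $\|X_m\|_{L^2} \to 0$, we
get $\|X\| \leq C$ almost surely. This proves (\ref{eq:div}). \qed

\section{Proof of Proposition \protect\ref{prop:rate}}
\label{app:rate}

Let $m \geq 1$. Taking the inner product of (\ref{eq:key}) with $Y_m \geq 0$,
and then the expectation, gives $\|E(Y_m)\|^2 \geq p\, E(\|Y_m\|^2)$. Hence
\[
E(\|Y_{m+1}\|^2) = E(\|Y_m\|^2) - \|E(Y_m)\|^2 \leq (1-p)\, E(\|Y_m\|^2)~.
\]
We have $\|Y_1\| = \|Y - E(Y)\|$, and
$\|X_m\|_{L^2} \leq \|X-Y\|_{L^2} + \|Y_m\|_{L^2}$ by (\ref{eq:tele}). This
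proves (\ref{eq:rate}). Its right-hand side does not involve the network, and it
is made arbitrarily small by choosing first $Y$ and then $m$. \qed

\section{Proof of Proposition \protect\ref{prop:heavy}}
\label{app:heavy}

The derivation of (\ref{eq:tele}) only requires $X$ and $Y$ to be integrable and
$X-Y$ to be square integrable. If $X-Y$ is not square integrable then
(\ref{eq:contr}) is trivial, so (\ref{eq:contr}) always holds. It remains to
show that $\sum_m \|E(X_m)\|^2 < \infty$ implies $E(\|X\|^2) < \infty$. Indeed,
the series in (\ref{eq:norm}), and therefore the one in (\ref{eq:div}), then
diverges whenever $E(\|X\|^2) = \infty$.

Assume that $\sum_m \|E(X_m)\|^2 < \infty$. Let $Y = \lfloor X \rfloor$ and
$\mu_m = E(Y_m)$. Since $\|X-Y\| \leq \sqrt N$, (\ref{eq:contr}) gives
$\sum_m \|\mu_m\|^2 < \infty$. As in (\ref{eq:key}), for $m \geq 1$ we have
$0 \leq P(Y=y)\, Y_m \leq \mu_m$ on the event $\{Y=y\}$. Since $Y$ takes
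countably many values, $\|Y_m\| \to 0$ almost surely. Summing
\[
\|Y_m\|^2 - \|Y_{m+1}\|^2 = \|Y_m\|^2 - \|Y_m - \mu_m\|^2
\leq 2\, \langle Y_m , \mu_m \rangle
\]
over $m \geq 1$ thus gives
$\|Y_1\|^2 \leq 2 \sum_{m \geq 1} \langle Y_m, \mu_m \rangle$ almost surely. The
terms of this series are nonnegative, so monotone convergence yields
\[
E(\|Y_1\|^2) \leq 2 \sum_{m \geq 1} \|\mu_m\|^2 < \infty~.
\]
Finally $\|X\| \leq \|Y_1\| + \|\mu_0\| + \sqrt N$, so $X$ is square
integrable. \qed

\end{document}
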